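# Sharp Convergence Rates for Non-I.I.D. SplitFed Learning with Auxiliary-Guided Uploads

Claude

*Autonomous unpublished manuscript*

**Abstract:** In SplitFed Learning (SFL) with auxiliary networks, $n$ clients take $K$ local steps per round and send smashed data to the server once every $l$ rounds. Talebi stated a rate $O(l/\sqrt T)$ for non-convex losses and non-i.i.d. data, with no speed-up from $n$ or $K$. We first prove linear speed-up in $n$ for that algorithm, taking the coupling between the client and server models into account. We then let the auxiliary network guide which samples are uploaded. Under the same three assumptions and full participation, the leading term of the rate for the end-to-end loss becomes $\sqrt{(\sigma_L^2/K+l\rho^2)/(nT)}$. Here $\rho$ is the part of the gradient that the auxiliary network fails to predict linearly. Local steps therefore accelerate the server too, and an inaccurate auxiliary network causes no error floor. A lower bound for one-pass first-order protocols matches our round complexity up to a constant under full participation, and up to one $l$-independent term under partial participation.

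**Keywords:** SplitFed Learning; Convergence Theory; Auxiliary Networks; Partial Participation; Lower Bounds

## 1. Introduction

In Federated Learning (FL) [2], $m$ clients with data distributions $D_i$ solve

$$\min_w F^s(w)=\frac1m\sum_{i=1}^mF_i^s(w),\qquad F_i^s(w)=\mathbb E_{\xi\sim D_i}F^s(w;\xi).\tag{1}$$

Split Learning (SL) [3] cuts the model into a client part and a server part, $w=(x_C,x_S)$, and SFL [4] trains the client part in parallel. Sending cut-layer activations, called smashed data, is expensive. CSE-FSL [5] therefore gives each client a small auxiliary network to use between uploads.

Talebi [1] analyzes a version with one upload every $l$ rounds and states the rate $O(l/\sqrt T)$ for both parts. The client-side constant hides a factor $2^{1.15l}$. The analysis also identifies the auxiliary gradient with the true one, and treats the server loss as independent of $x_C$.

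We remove these simplifications and the exponential factor in Theorem 1. A barrier remains: the server receives only $nT/l$ samples. If they are chosen blindly and used once, no method can beat $\sqrt{l/(nT)}$, however large $K$ is.

Our main contribution, Theorems 2 and 3, passes this barrier with the same number of uploads. The server predicts gradients from auxiliary features, and clients preferentially upload samples on which the prediction is unreliable. Theorem 4 shows how much can be gained in this way.

## 2. Related work

1. **SL and FL**

   Linear speed-up for non-convex FedAvg is proved in [6,7], and sequential training is analyzed in [8]. Such results already improve the rates of [1] when the two sides are uncoupled, and we claim no novelty in that case. Minibatch SGD [9] on the uploads alone, in the spirit of [10], solves (1) at rate $O(\sqrt{l/(nT)}+l/T)$. This is the strongest earlier guarantee we know for our assumptions and upload budget.

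2. **SplitFed learning**

   Han et al. [11] analyze SFL with an exchange at every local step. With auxiliary networks, [5,12] assume a bound on the drift of the smashed-data distribution. FSL-SAGE [13] reaches end-to-end stationarity at rate $O(1/\sqrt T)$ plus the estimation error of the auxiliary network, without linear speed-up. We need no drift assumption, and the auxiliary error enters only as a variance. Weighted sums of the two losses are optimized by design in [14]. Theorem 1 shows that the algorithm of [1] does this implicitly. Its proof uses a self-bounding argument as in [15].

3. **Auxiliary networks**

   Our estimator builds on regression estimators in survey sampling [16], control variates for SGD [17,18], and active inference [19]. Its leave-one-out analysis follows Forster and Warmuth [20], and one variant uses the sampling theorem of [21]. The new ingredient is a variance bound that needs only second moments, allows heterogeneous clients, and uses one upload per client visit.

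4. **Lower bounds**

   We adapt the chains of [22], their randomized version [23], and the use of parallel chains [24]. Product weights like those in Appendix A.3 also appear in [25]. The additional difficulty here is that clients inspect samples before choosing what to upload.

## 3. SplitFed Learning Scenario

Let $x_A$ be the auxiliary parameters and $x=(x_C,x_A)$. The auxiliary loss $F^c(x;\xi)$ has client means $F_i^c$ and average $F^c$.

Each round has $n$ participants. Under *full participation*, $n=m$. Under *partial participation*, they are drawn uniformly with replacement, and repeated draws act as independent copies. Each participant draws $K$ fresh samples per round.

Every $l$-th round is an *exchange*. Each participant uploads the smashed data and label of one sample and receives the cut-layer gradient, which yields $\nabla F^s(w;\xi)$. A *cycle* is $l$ consecutive rounds, and $T=lR$.

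**Algorithm 1 (CSE-FSL as formulated in [1]).** Cycles begin with an exchange.

1. In an exchange, the server processes the uploads one by one with SGD step $\mu/n$. The order is fixed before the samples are drawn.
2. In that round, each participant's first local step uses the returned gradient, with step size $\eta$. In [1], $\eta=\mu_L$.
3. All other local steps are SGD steps on $F^c$ with step size $\mu_L$.
4. The $n$ local models are averaged after every round.

For the second algorithm, let $\phi(\xi)\in\mathbb R^d$ be any features a client can compute from $(x,\xi)$, with first coordinate 1. Activations of the auxiliary network are one example. At the current model, write

$$a(\xi)=(\nabla_{x_C}F^c(x;\xi),\,0),\qquad g(\xi)=\nabla F^s(w;\xi)-a(\xi).$$

A client can evaluate $a$ and $\phi$ on every sample. Evaluating $g$ requires an upload.

**Algorithm 2 (SFL with guided uploads).** Cycles end with an exchange. A *slot* is one of the $n$ participant positions during one cycle, so $\tau$ cycles contain $b=n\tau$ slots. Under full participation, each client keeps its position. The following phase is repeated, with the model fixed until Step 5.

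1. *One cycle.* Upload a fresh sample $\xi_0$ and set $g_0=g(\xi_0)$.
2. *$\tau$ cycles.* Slot $j\in\{1,\dots,b\}$ uploads a fresh sample $\xi_j$ and its features.
3. For each $j$, the server forms $\Sigma_j=\sum_{k\in\{1,\dots,b\}\setminus\{j\}}\phi(\xi_k)\phi(\xi_k)^\top$ and a least-squares fit $g\approx B_j\phi$ on the same samples. Call $\xi$ *covered* if $\phi(\xi)\phi(\xi)^\top\preceq\Sigma_j$. Set $\hat g_j(\xi)=B_j\phi(\xi)$ if $\xi$ is covered, and $\hat g_j(\xi)=g_0$ otherwise.
4. *$\tau$ cycles.* Let $M_j$ be the mean of $a+\hat g_j$ over the $lK$ samples drawn in slot $j$. The uploading client holds a *pool* of $\kappa$ of these samples: all $\kappa=lK$ under full participation, and the last $\kappa=K$ under partial participation. With probability $1/2$ it uploads a uniform pool sample. Otherwise it uploads a uniform uncovered pool sample, or a uniform pool sample if all are covered. Let $\zeta_j$ be the upload and $\omega_j=1/(\kappa\Pr[\zeta_j\text{ is chosen}])$.
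5. Update $w\leftarrow w-\hat G/L$, where
$$\hat G=\frac1b\sum_{j=1}^b\Big[M_j+\omega_j\big(g(\zeta_j)-\hat g_j(\zeta_j)\big)\Big].$$

The output $\hat w$ is the model at the start of a uniformly random phase. Between phases, $x_A$ may be retrained in any way.

In Step 4, a client needs only the $d\times d$ matrix $\Sigma_j$. It reports its mean of $a$, which has the size of a model update, and the $d$-dimensional mean of $\phi\mathbf 1_{\rm covered}$. The server recovers $M_j$ from these.

In some regimes, one of two alternatives replaces Steps 1–4:

- The *plain* estimator averages $\nabla F^s$ over $b$ fresh uploads.
- The *per-client* estimator, used under full participation, fits a separate regression for each client (Appendix A.2).

## 4. Convergence rate analysis

We use the three assumptions of [1], stated for the joint variable $w$. Throughout, $C$ and $c$ denote positive universal constants.

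**Assumption 1.** *(Smoothness)* $\nabla F^s$ is $L$-Lipschitz, and $F^s(w^0)-\inf F^s\le\Delta$.

**Assumption 2.** *(Unbiased gradients)* For both losses, the gradient on a fresh sample from $D_i$ has mean $\nabla F_i$.

**Assumption 3.** *(Bounded local and global variance)* For both losses and every $i$, that gradient has variance at most $\sigma_L^2$, and $\|\nabla F_i-\nabla F\|\le\sigma_G$.

Let $\sigma=\max\{\sigma_L,\sigma_G\}$. Let $\sigma_P=0$ under full participation and $\sigma_P=\sigma_G$ under partial participation. Let $\rho$ satisfy, at every model used,

$$\min_B\frac1m\sum_i\mathbb E_{\xi\sim D_i}\|g(\xi)-B\phi(\xi)\|^2\le\rho^2.\tag{2}$$

This is not a further assumption: the constant feature always permits $\rho^2=8\sigma^2$. The best matrix $B$ is unknown and may vary arbitrarily with the model.

### 4.1. Client-Side and Server-Side Convergence of Algorithm 1

For $lK\ge2$, define

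$$\beta=\eta+(lK-1)\mu_L,\qquad\lambda=\eta/\beta,\qquad P=\lambda F^s+(1-\lambda)F^c,$$

$$v=\frac1n\Big[\lambda^2(\sigma_L^2+\sigma_P^2)+\frac{\sigma_L^2}{lK}+\frac{\sigma_P^2}l\Big].$$

**Theorem 1.** *Let Assumptions 1–3 hold, with full or partial participation. As in the proofs of [1], let every $F_i^c$ and $F_i^s$ be $L$-smooth, and let $F^c(x^0)-\inf F^c\le\Delta$. If $\beta\le c/(LR^{1/3})$ and $\mu\le c/L$, the iterates at the starts of the cycles satisfy*

$$\frac1R\sum_{r<R}\mathbb E\Big[\beta\|\nabla_xP\|^2+\lambda\mu\|\nabla_{x_S}F^s\|^2\Big]\le C\Big(\frac\Delta R+\mathcal E\Big),$$

*where $\mathcal E=L\beta^2v+\lambda L\mu^2\sigma^2/n+L^2\sigma^2(\beta^3+\lambda\mu^3)$.*

**Corollary 1.** *With $\lambda=1/2$ and tuned step sizes, both average squared gradients are $O(\sqrt{l/(nT)}+(l/T)^{2/3})$. With $\eta=\mu_L$, the client-side one is*

$$O\Big(\sqrt{(\sigma_L^2/K+\sigma_P^2)/(nT)}+(l/T)^{2/3}\Big).$$

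If the auxiliary and true gradients are identified, as in [1], then $\nabla_{x_C}P=\nabla_{x_C}F^c$, and these results bound the quantities studied there. In general, Algorithm 1 optimizes $P$ rather than (1).

### 4.2. End-to-End Convergence of Algorithm 2

The next results bound the whole gradient $\nabla F^s$, so they cover the client side and the server side at the same model. They do not require smoothness of individual clients or samples.

**Theorem 2.** *Under Assumptions 1–3 and full participation, let $\epsilon^2\le L\Delta$. With a suitable $\tau$ and estimator, Algorithm 2 attains $\mathbb E\|\nabla F^s(\hat w)\|^2\le\epsilon^2$ within $CT_{\rm full}$ rounds, where*

$$T_{\rm full}=\frac{L\Delta}{\epsilon^2}\left[\frac{\sigma_L^2}{nK\epsilon^2}+l\left(1+\frac{\rho^2}{n\epsilon^2}+\min\Big\{d,\frac{\sigma\sqrt d}{n\epsilon},\frac{\sigma^2}{n\epsilon^2}\Big\}\right)\right].$$

**Theorem 3.** *Under partial participation, the same conclusion holds within $C\big(T_{\rm part}+L\Delta\sigma_G^2/(n\epsilon^4)\big)$ rounds, where*

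$$T_{\rm part}=\frac{L\Delta\,l}{\epsilon^2}\left(1+\frac{\rho^2+\sigma_L^2/K}{n\epsilon^2}+\min\Big\{\frac{\sigma\sqrt d}{n\epsilon},\frac{\sigma^2}{n\epsilon^2}\Big\}\right).$$

**Corollary 2.** *In both cases, $T$ rounds suffice for*

$$\mathbb E\|\nabla F^s(\hat w)\|^2\le C\left[\sqrt{\frac{L\Delta\,(l\rho^2+l\sigma_L^2/\kappa+\sigma_P^2)}{nT}}+\Big(\frac{L\Delta\,\sigma\sqrt d\,l}{nT}\Big)^{2/3}+\frac{L\Delta\,l}T\right].$$

**Corollary 3.** *Suppose that, for some $\alpha>0$ and every $d$, features with $\rho^2=O(d^{-\alpha})$ are available. Under full participation,*

$$\mathbb E\|\nabla F^s(\hat w)\|^2=O\left(\frac1{\sqrt{nKT}}+\Big(\frac l{nT}\Big)^{\frac{2\alpha+1}{3\alpha+2}}+\frac lT\right).$$

The middle exponent exceeds $1/2$. Thus the leading term has linear speed-up in both $n$ and $K$ and does not depend on $l$. For example, suppose $\xi\in[0,1]^\nu$ and $g$ is Lipschitz in $\xi$, uniformly over models. Indicators of grid cells then give $\alpha=2/\nu$.

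### 4.3. Lower Bounds

A *one-pass first-order protocol* is any randomized procedure that obeys the budgets of Section 3 and the following rules:

- Clients may store samples and evaluate $a$ and $\phi$ on them freely.
- Each sample is uploaded at most once. The upload reveals $F^s(w;\xi)$ and $\nabla F^s(w;\xi)$ at one point $w$.
- The client part of that point is fixed before the exchange. The server part may depend on earlier uploads in the same exchange.

Samples are accessed in no other way. All other computation and communication is free. Algorithms 1 and 2 are such protocols.

**Theorem 4.** *Let $\sigma_L=\sigma_G=\sigma$, $0\le\rho\le\sigma$, $d\ge2$ and $\epsilon^2\le cL\Delta$. Suppose a one-pass first-order protocol attains $\mathbb E\|\nabla F^s(\hat w)\|^2\le\epsilon^2$ in $T$ rounds on every instance, of any dimension, that satisfies Assumptions 1–3 and (2).*

1. *Under full participation, $T\ge cT_{\rm full}$.*
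2. *Under partial participation, with $m$ unrestricted, $T\ge cT_{\rm part}$.*
3. *If uploads are chosen without inspecting the samples, then $T\ge cL\Delta\,l\sigma^2/(n\epsilon^4)$, even when $\rho=0$.*

For $\rho=0$ and small $\epsilon$, guided uploads therefore save a factor of order $lK$ under full participation, compared with every such protocol that uploads blindly.

## 5. Discussion and Conclusions

The value of an auxiliary network is governed by two numbers: its residual $\rho$ and its feature dimension $d$.

### 5.1. Summary of Contributions

- **Convergence analysis:** Algorithm 1 is a descent method for a weighted sum of the two losses. It has linear speed-up in $n$, without a drift assumption or an exponential factor in $l$.
- **Key results:**
  - *Full participation:* Algorithm 2 attains the optimal round complexity $\Theta(T_{\rm full})$ for the class in Theorem 4.
  - *Partial participation:* The bounds match except for the term $L\Delta\sigma_G^2/(n\epsilon^4)$. That term is dominated when $K\le l$ or $l\rho^2\ge\sigma^2$. We do not know whether it is necessary otherwise.

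### 5.2. Implications

Local steps help the server to the extent that auxiliary features explain its gradient noise. When $\rho$ is comparable to $\sigma$, the leading rate returns to $\sqrt{l/(nT)}$, and Theorem 4 shows that this is unavoidable.

Algorithm 2 sends an extra $d\times d$ matrix, stores the data of one phase, and is tuned using the problem constants. The lower bound does not cover replay of stored uploads.

## Appendix A. Proofs

### A.1. Convergence of Algorithm 1

**Proof of Theorem 1.** Condition on the model at the start of a cycle. At that model, set $G_x=\nabla_xP$, $G_S=\nabla_{x_S}F^s$ and

$$\Pi=P-\lambda\inf F^s-(1-\lambda)\inf F^c\ge0.$$

Smoothness gives $\|\nabla F^s\|^2\le2L(F^s-\inf F^s)$. Hence

$$\|\lambda\nabla F^s\|^2\le2L\Pi,\qquad\|(1-\lambda)\nabla F^c\|^2\le2\|G_x\|^2+4L\Pi.\tag{A1}$$

Let $D_S$ and $D_C$ be the largest mean squared distances from the starting model among the server iterates and the local client iterates of the cycle, respectively. Every stochastic gradient is a sum of four terms:

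- the gradient of the average loss at the starting model;
- the client's deviation from that gradient;
- a drift term, of norm at most $L$ times the distance travelled;
- sampling noise.

Along any client path, the step sizes total at most $\lambda\beta$ on $F^s$ and $(1-\lambda)\beta$ on $F^c$. Minkowski's inequality and (A1) give

$$D_S\le C\mu^2(\|G_S\|^2+\sigma^2+L^2D_S),$$

$$D_C\le C\beta^2(\|G_x\|^2+L\Pi+\sigma^2+\lambda^2L^2D_S+L^2D_C).$$

For small $c$, the last term of each inequality is absorbed by its left side.

The displacements over the cycle are

$$\delta_x=-\beta(G_x+b_x+e_x),\qquad\delta_S=-\mu(G_S+b_S+e_S).$$

Here $b_x,b_S$ collect the drift terms, so

$$\mathbb E\|b_x\|^2\le2L^2(\lambda^2D_S+D_C),\qquad\mathbb E\|b_S\|^2\le L^2D_S.$$

The terms $e_x,e_S$ collect the sampling noise and the client deviations, and have mean zero. The noise terms are martingale differences. The deviations cancel under full participation and are independent across draws under partial participation. In $e_x$, a returned gradient has weight $\lambda/n$. An auxiliary gradient has weight at most $2/(nlK)$, and the auxiliary steps of one drawn client have total weight at most $2/(nl)$. Thus $\mathbb E\|e_x\|^2\le Cv$. Likewise, $\mathbb E\|e_S\|^2\le C\sigma^2/n$.

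Let $\Pi^+$ be the value after the cycle. By smoothness,

$$\Pi^+\le\Pi+\langle G_x,\delta_x\rangle+\lambda\langle G_S,\delta_S\rangle+\tfrac L2\big(\|\delta_x\|^2+\lambda\|\delta_S\|^2\big).$$

For $L\beta,L\mu\le1/6$, Young's inequality yields

$$\mathbb E\Pi^+\le\Pi-\tfrac14\big(\beta\|G_x\|^2+\lambda\mu\|G_S\|^2\big)+\beta\,\mathbb E\|b_x\|^2+\lambda\mu\,\mathbb E\|b_S\|^2+C\mathcal E.$$

The two drift terms total at most

$$CL^2(\beta\lambda^2\mu^2+\lambda\mu^3)(\|G_S\|^2+\sigma^2)+CL^2\beta^3(\|G_x\|^2+L\Pi+\sigma^2).$$

Absorb the gradient terms and use $\beta\lambda^2\mu^2\le\beta^3+\lambda\mu^3$. This gives

$$\mathbb E\Pi^+\le(1+CL^3\beta^3)\Pi-\tfrac18\big(\beta\|G_x\|^2+\lambda\mu\|G_S\|^2\big)+C\mathcal E.$$

Since $CL^3\beta^3\le1/R$ and initially $\Pi\le\Delta$, we have $\mathbb E\Pi\le C(\Delta+R\mathcal E)$ in every cycle. Summing over cycles proves the theorem. ∎

**Proof of Corollary 1.** Take

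$$\beta=\min\Big\{\frac c{LR^{1/3}},\sqrt{\frac\Delta{LvR}},\Big(\frac\Delta{L^2\sigma^2R}\Big)^{1/3}\Big\},\qquad\mu=\min\Big\{\frac cL,\sqrt{\frac{n\Delta}{\lambda L\sigma^2R}},\Big(\frac\Delta{\lambda L^2\sigma^2R}\Big)^{1/3}\Big\}.$$

Then $\mathcal E\le4\Delta/R$, so the two averages are at most $C\Delta/(\beta R)$ and $C\Delta/(\lambda\mu R)$. Substitute $\lambda=1/2$ or $\lambda=1/(lK)$. ∎

### A.2. Convergence of Algorithm 2

In the two lemmas below, we condition on the model at the start of the phase.

**Lemma A1.** *Steps 1–5 give $\mathbb E\hat G=\nabla F^s(w)$ and*

$$\mathbb E\|\hat G-\nabla F^s(w)\|^2\le C\left[\frac{\rho^2+\sigma_L^2/\kappa+\sigma_P^2/l}b+\frac{d\sigma^2}{b^2}\right].$$

**Proof.** Let $P_j$ be the marginal law of a sample in slot $j$. It is one of the $D_i$ under full participation, and their mixture under partial participation. In both cases, $b^{-1}\sum_jP_j$ is the mixture. Put $r_j=g-\hat g_j$.

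*Unbiasedness.* The $j$-th summand of $\hat G$ equals

$$A_j-\bar r_j+\omega_jr_j(\zeta_j),$$

where $A_j$ and $\bar r_j$ are the means of $\nabla F^s(w;\cdot)$ and $r_j$ over the slot's $lK$ samples. Condition on Steps 1–3. Given also the pool, $\omega_jr_j(\zeta_j)$ has the pool mean of $r_j$ as its expectation. The summands are therefore conditionally independent, with means $\mathbb E_{P_j}\nabla F^s(w;\xi)$. This proves unbiasedness.

The variance of $A_j$ is at most $\sigma_L^2/(lK)+\sigma_P^2/l$. Also, $\bar r_j$ is an average of identically distributed pool means, so Jensen's inequality gives $\mathbb E\|\bar r_j\|^2\le\mathbb E\|\omega_jr_j(\zeta_j)\|^2$. It remains to show

$$\sum_j\mathbb E\|\omega_jr_j(\zeta_j)\|^2\le C\big(b\rho^2+b\sigma_L^2/\kappa+d\sigma^2\big).\tag{A2}$$

*Leave-one-out bounds.* Write $\phi_j=\phi(\xi_j)$, $\Sigma=\sum_{j=1}^b\phi_j\phi_j^\top$ and $h_j=\phi_j^\top\Sigma^+\phi_j$, where $\Sigma^+$ is the pseudoinverse. Then $\sum_jh_j\le d$.

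The sample $\xi_j$ is covered for slot $j$ exactly when $2\phi_j\phi_j^\top\preceq\Sigma$, that is, when $h_j\le1/2$. Hence at most $2d$ of these samples are uncovered.

For a covered one, the leave-one-out formula for least squares gives

$$r_j(\xi_j)=\frac{g(\xi_j)-\hat B\phi_j}{1-h_j},$$

where $\hat B$ is the fit to all $b$ samples. Comparing $\hat B$ with the minimizer in (2) shows that its expected residual sum of squares is at most $b\rho^2$.

Neither $\Sigma_j$ nor $B_j$ depends on $\xi_j$, so we may replace $\xi_j$ by a fresh $\xi\sim P_j$. Thus

$$\sum_j\Pr[\xi\text{ uncovered}]\le2d,\qquad\sum_j\mathbb E\big[\|r_j(\xi)\|^2\mathbf 1_{\rm covered}\big]\le4b\rho^2.\tag{A3}$$

*The selected upload.* Let $\pi$ be the uncovered fraction of the pool. The weight is at most 2 on covered samples, and equals $2\pi/(1+\pi)\le2\pi$ on uncovered ones. Given the pool, the second moment of $\omega_jr_j(\zeta_j)$ is therefore at most

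$$2\operatorname{avg}_{\rm pool}\big(\|r_j\|^2\mathbf 1_{\rm covered}\big)+2\pi\operatorname{avg}_{\rm pool}\big(\|g-g_0\|^2\mathbf 1_{\rm uncovered}\big).$$

By (A3), the first terms contribute at most $8b\rho^2$ to (A2).

For the second term, condition on the uploading client $i$ and on Steps 1–3. Let $p=\Pr_{D_i}[\text{uncovered}]$ and $\bar g_i=\mathbb E_{D_i}g$. Expand the product of the two pool averages and separate equal from distinct indices. Since $g$ has variance at most $4\sigma_L^2$ under $D_i$, the expectation of this product is at most

$$\Big(p+\frac1\kappa\Big)\mathbb E_{D_i}\big[\|g-g_0\|^2\mathbf 1_{\rm uncovered}\big]\le\Big(p+\frac1\kappa\Big)\big(8\sigma_L^2+2p\|\bar g_i-g_0\|^2\big).$$

The vector $g_0$ is independent of $(i,p)$, and $\mathbb E\|\bar g_i-g_0\|^2\le20\sigma^2$ for every $i$. Averaging over $g_0$ gives at most $8\sigma_L^2/\kappa+Cp\sigma^2$. Summing over slots with (A3) proves (A2). ∎

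The per-client estimator uses the following result of Dolbeault and Cohen [21]. There are universal constants $C_0,C_1$ such that, for every subspace $V\subset L^2$ of dimension at most $d$, some random choice of at most $C_0d$ points and weights has this property: for every $u\in L^2$, the weighted least-squares fit $\tilde u\in V$ satisfies

$$\mathbb E\|u-\tilde u\|_{L^2}^2\le C_1\operatorname{dist}(u,V)^2.$$

The sampling law does not depend on $u$, so the result extends coordinatewise to vector-valued functions.

**Lemma A2.** *Under full participation, $2\tau+\lceil C_0d\rceil$ cycles suffice for an unbiased estimator of $\nabla F^s(w)$ with variance at most $C(\rho^2+\sigma_L^2/(lK))/(n\tau)$.*

**Proof.** Client $i$ first collects $\tau lK$ samples. Apply the cited result to their empirical measure, with $V$ spanned by the features. At most $C_0d$ uploads give a fit $\tilde g_i$ of $g$.

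The client then draws $\tau$ of the collected samples independently and uniformly, and uploads those not already sent. Its estimate is the mean of $a+\tilde g_i$ over the whole collection, plus the mean of $g-\tilde g_i$ over the $\tau$ draws.

Given the collection, this is unbiased for the empirical mean of $\nabla F^s(w;\cdot)$. Its variance is at most $C_1/\tau$ times the optimal empirical mean squared residual. The expectation of that residual, averaged over clients, is at most $\rho^2$. The empirical mean itself has variance at most $\sigma_L^2/(\tau lK)$. Averaging the $n$ independent estimates proves the lemma. ∎

**Proof of Theorems 2 and 3.** For an unbiased estimator with variance at most $\mathcal V$, smoothness gives

$$\mathbb EF^s(w-\hat G/L)\le F^s(w)-\frac{\|\nabla F^s(w)\|^2-\mathcal V}{2L}.$$

After $Q$ phases, $\mathbb E\|\nabla F^s(\hat w)\|^2\le2L\Delta/Q+\mathcal V$. Take $Q=\lceil4L\Delta/\epsilon^2\rceil$. The table gives, up to a constant, the cycles per phase needed for $\mathcal V\le\epsilon^2/2$.

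| Estimator | Cycles per phase |
|---|---|
| Plain | $1+\sigma^2/(n\epsilon^2)$ |
| Lemma A1 | $1+(\rho^2+\sigma_L^2/\kappa+\sigma_P^2/l)/(n\epsilon^2)+\sigma\sqrt d/(n\epsilon)$ |
| Lemma A2 (full participation) | $d+(\rho^2+\sigma_L^2/(lK))/(n\epsilon^2)$ |

Multiply the smallest applicable entry by $lQ$. ∎

**Proof of Corollaries 2 and 3.** Use the second row of the table, with $\epsilon^2$ a large constant multiple of the bracket in Corollary 2. If this exceeds $L\Delta$, return $w^0$, which satisfies $\|\nabla F^s(w^0)\|^2\le2L\Delta$. For Corollary 3, take $d=\lceil(nT/l)^{1/(3\alpha+2)}\rceil$. ∎

### A.3. Lower Bounds

**One chain.** Let $\psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/4]$ and to 1 on $[1/2,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $\psi'^2\le C\psi$. Let $s(t)=1/(1+e^{-t})$.

For an injection $\iota:\{1,\dots,J\}\to\{1,\dots,M\}$ and $z\in\mathbb R^M$, put

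$$y_j=z_{\iota(j)},\qquad\psi_j=\psi(y_j),\qquad\psi_0=1,\qquad\theta_j=\prod_{i=j}^J(1-\psi_i).$$

Let $\chi(z)=1-\psi(\|z\|/(4C_2J))$, where $C_2$ is a large constant. It equals 1 for $\|z\|\le C_2J$ and 0 for $\|z\|\ge2C_2J$. Define

$$U=\sum_{j=1}^J\psi_{j-1}s(y_j),\qquad H_j=\chi\,\psi_{j-1}\theta_j\,s(y_j),$$

$$f(z;Z)=\frac{\|z\|^2}{20}-\chi U-\sum_{j=1}^J(Z_j-1)H_j,\qquad f(z)=f(z;\mathbf 1).$$

**Lemma A3.**

1. *$f$ is $C_3$-smooth for a universal $C_3$, and $f(0)-\inf f\le J$.*
2. *If $y_J<1/2$ or $\|z\|\ge C_2J$, then $\|\nabla f(z)\|\ge1/10$.*
3. *$\big\|\sum_j|\nabla H_j|\big\|\le C$, with absolute values taken coordinatewise.*
4. *Suppose $y_i<1/4$ for all $i>t$. Then $f(z;Z)$ and its gradient are determined by $z$, $Z_1,\dots,Z_{t+1}$ and $\iota(1),\dots,\iota(t+1)$. If $Z_{t+1}=0$, then $\iota(t+1)$ is not needed.*

**Proof.** (1) We have $0\le U\le J$ and $\|\nabla U\|\le C\sqrt J$. The Hessian of $U$ is tridiagonal in $y$ with bounded entries. Also $\|\nabla\chi\|\le C/J$ and $\|\nabla^2\chi\|\le C/J^2$. The product rule gives smoothness, and $f(0)\le0$, $f\ge-J$ give the gap.

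(2) If $\|z\|\ge C_2J$, then $\|\nabla f\|\ge C_2J/10-C\sqrt J\ge1$. Otherwise, let $j$ be the first index with $y_j<1/2$. Then $\psi_{j-1}=1$, and

$$\partial f/\partial y_j\le y_j/10-s'(y_j)\le-1/10.$$

The last step uses $s'\ge0.19$ on $[-1,1/2]$, and is immediate for $y_j<-1$.

(3) Telescoping gives $\sum_{j=1}^{i}\psi_{j-1}\prod_{t=j}^{i-1}(1-\psi_t)=1$ for every $1\le i\le J+1$. Hence

$$\sum_j\Big|\frac{\partial}{\partial y_i}\big(\psi_{j-1}\theta_js(y_j)\big)\Big|\le\psi_{i-1}\theta_i+2\psi'(y_i)\theta_{i+1}.$$

The squares of these bounds sum to at most $C$, because $\psi'^2\le C\psi$ and $\sum_{i=0}^J\psi_i\theta_{i+1}=1$. Differentiating $\chi$ adds at most $\|\nabla\chi\|$ to the norm.

(4) Near such a point, the terms with $j>t+1$ vanish. Those with $j=t+1$ combine to $-Z_{t+1}\chi\psi_ts(y_{t+1})$. The remaining terms involve only $\|z\|$ and $y_1,\dots,y_t$. ∎

**Proof of Theorem 4.** Let $F^c\equiv0$ and $w^0=0$. Take $q$ blocks $w^1,\dots,w^q\in\mathbb R^M$. Block $e$ carries a copy $f_e$ of the chain with an independent, uniformly random injection $\iota_e$. Set $\gamma=40\epsilon/\sqrt q$ and

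$$F^s(w;\xi)=\frac{C_3\gamma^2}L\sum_{e=1}^qf_e\Big(\frac{Lw^e}{C_3\gamma};Z^e(\xi)\Big),\qquad J=\Big\lfloor\frac{L\Delta}{1600C_3\epsilon^2}\Big\rfloor\ge1.$$

In every instance below, $Z_j^e$ has mean 1 under the client mixture, so Assumptions 1 and 2 hold. In block $e$, the sample gradient differs from $\nabla F^s$ by $-\gamma\sum_j(Z_j^e-1)\nabla H_j$. We bound this using Lemma A3(3).

*Reduction to counting.* Keep a counter $t_e\le J$ for each block, initially 0. Increase it by one after each upload with $Z^e_{t_e+1}\ne0$. Simulate the protocol by answering each query as if $y_i<1/4$ for all $i>t_e$.

By Lemma A3(4), given the simulated history, each $\iota_e(i)$ with $i>t_e$ is uniform on the remaining coordinates. A rescaled block of norm at most $2C_2J$ has at most $CJ^2$ coordinates of size at least $1/4$. For larger norms, the answer does not depend on $\iota_e$.

There are at most $nR$ queries and one output. For large $M$, a union bound shows that with probability at least $0.99$ the simulation agrees with the true run, and Lemma A3(2) applies to every output block with $t_e<J$.

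Suppose that, outside an event of probability $0.01$, the final $\sum_et_e$ is bounded by a random variable of mean at most $qJ/8$. By Markov's inequality, with probability at least $0.7$ the simulation is valid and at least half the blocks are unfinished. In that case

$$\|\nabla F^s(\hat w)\|^2\ge q\gamma^2/200=8\epsilon^2,$$

so the protocol fails on some realization of the instance. A successful protocol must therefore make each mean bound below exceed $qJ/8$.

We give one instance for each term. Unless stated otherwise, all blocks belong to $x_S$, and unused features are zero.

*(a) Number of exchanges.* Take $q=1$ and $Z\equiv\mathbf 1$, and place the block in $x_C$. All queries of an exchange are fixed in advance, so the counter need only increase once per exchange. Thus $R\ge J/8$, that is, $T\ge c\,lL\Delta/\epsilon^2$.

This also covers any term below whose contribution to $T$ is at most $ClL\Delta/\epsilon^2$. We may therefore assume that each $p$ below is less than 1 and each integer parameter is positive.

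*(b) Residual.* Take $q=1$, identical clients and constant features. Let all $Z_j$ equal one variable $Z$, which is $1/p$ with probability $p=C\epsilon^2/\rho^2$ and 0 otherwise. The variance is at most $\rho^2\le\sigma^2$, so (2) and Assumption 3 hold.

The variable $Z$ is hidden until the sample is uploaded, so $\mathbb Et_1\le pnR$. Hence $T\ge c\,lJ\rho^2/(n\epsilon^2)$.

*(c) Local samples.* Use the same instance with $p=C\epsilon^2/\sigma^2$ and $\phi=(1,Z)$. The gradient is now linear in $\phi$, so the residual is zero. Every increase of the counter uses a new sample with $Z\ne0$.

- Under full participation, the expected number of such samples is at most $pnKT$. Hence $T\ge cJ\sigma^2/(nK\epsilon^2)$.
- Under partial participation, take $m$ so large that no client is drawn twice, with probability $0.99$. Only samples drawn in exchange rounds can then be uploaded, and the expected number is at most $pnKR$. Hence $T\ge c\,lJ\sigma^2/(nK\epsilon^2)$.
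- With blind uploads, $\mathbb Et_1\le pnR$. This proves part 3.

*(d) Feature dimension, partial participation.* Take

$$q=\min\{d-1,\lfloor c\sigma^2/\epsilon^2\rfloor\},\qquad 1/p=\lfloor\sqrt{cq}\,\sigma/\epsilon\rfloor\ge q,$$

and let $m$ be a multiple of $1/p$. For each $e\le q$, a fraction $p$ of the clients has type $e$. The remaining clients have type 0. Set $Z_j^e=\mathbf 1\{\text{type }e\}/p$, and use the indicators of types $1,\dots,q$ as features.

The local variance and the residual vanish. For small $c$,

$$\|\nabla F_i^s-\nabla F^s\|^2\le C\gamma^2(p^{-2}+q)\le\sigma^2.$$

An upload can increase $t_e$ only if its client has type $e$, so $\mathbb E\sum_et_e\le qpnR$. Therefore

$$T\ge\frac{lJ}{8np}\ge c\,lJ\min\Big\{\frac{\sigma\sqrt d}{n\epsilon},\frac{\sigma^2}{n\epsilon^2}\Big\}.$$

*(e) Feature dimension, full participation.* Take

$$u=\Big\lfloor c\min\Big\{d,\frac{\sigma\sqrt d}{n\epsilon},\frac{\sigma^2}{n\epsilon^2}\Big\}\Big\rfloor,\qquad q=\min\Big\{n,\Big\lfloor\frac{d-1}u\Big\rfloor\Big\}.$$

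The samples of client $e\le q$ are uniform on $u$ cells belonging to that client. For each $(e,j)$, choose one of these cells independently and uniformly, and keep the choice hidden. Set $Z_j^e=nu$ on that cell, and $Z_j^e=0$ on all other samples of all clients. With the $qu$ cell indicators as features, the residual is zero.

By Lemma A3(3), at every client the sample gradient differs from the gradient with $Z=0$ by a vector with second moment at most

$$C\gamma^2n^2u\le C\epsilon^2\max\{nu,\,n^2u^2/d\}\le\sigma^2/4.$$

This gives both bounds in Assumption 3.

To increase $t_e$, client $e$ must upload a sample from the hidden cell for $(e,t_e+1)$. In the simulation, it learns about that cell only through failed attempts. Each of its first $\lfloor u/2\rfloor$ attempts at a stage therefore succeeds with conditional probability at most $2/u$. The client makes $R$ uploads, so at most $2R/u$ stages take more attempts than this. Hence $\mathbb Et_e\le4R/u$, which gives $T\ge lJu/32$.

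Instances (a), (b), (c) and (e) prove part 1. Instances (a) through (d) prove part 2. ∎
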